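# Limit distribution of hierarchical likelihood estimators when the individual modes can switch

Claude

*Autonomous unpublished manuscript*

**Abstract:** The maximum h-likelihood estimator (MHLE) of fixed effects maximizes over the random effects instead of integrating them out. With a fixed number of observations per subject, the available limit theorem gives a normal law with a sandwich variance. It tacitly requires each subject's maximizer to vary smoothly. We obtain the limit law without this requirement, for smooth or non-smooth penalties. The curvature of the expected criterion acquires two explicit non-negative terms, and the limit need not be normal. We give necessary and sufficient conditions for normality and for the sandwich formula, and a consistent estimator of the limit law. For analytic Gaussian models, existence of the limit requires no identifiability of the random effects. In Gaussian models with $R$ identifiable random effects and estimated intercepts, the sandwich formula fails for every Gaussian penalty once the mean responses span more than $R(R+3)/2$ dimensions. This covers a standard model of HIV dynamics.

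Keywords: asymptotic distribution, envelope theorem, h-likelihood, HIV dynamics, non-linear mixed effects model, sandwich variance.

## 1. INTRODUCTION

In a non-linear mixed effects model, the likelihood of a subject is an integral over random effects. It is costly when the mean response solves a system of ordinary differential equations (ODE). The hierarchical likelihood of Lee and Nelder (1996) replaces integration by maximization. Commenges, Jolly, Putter and Thiébaut (2010), called CJPT below, studied the resulting estimator when the number $n$ of subjects grows, with the individual designs and the penalty held fixed. Their Theorem 2 states that $\sqrt n(\hat\theta_n-\theta_0)$ tends to $N(0,\Sigma_0)$, with
$$\Sigma_0=(EH)^{-1}\,E[uu^T]\,(EH)^{-1}.\tag{1}$$
Here $\theta_0$ maximizes the expected profile h-loglikelihood $M$, and $u,H$ are the profile score and Hessian of one subject. The proof differentiates the subject's maximizer, which we call the *mode*, and identifies the Hessian of $M$ with $EH$. In a non-linear model, however, the mode can jump. Ties have probability zero, but a change of $\theta$ of size $n^{-1/2}$ can make about $\sqrt n$ subjects switch, which is enough to alter the limit.

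Later theory has mostly addressed other regimes or other estimators. Ning, Hui and Welsh (2024) let cluster sizes grow. Bonhomme, Jochmans and Weidner (2024) reduce bias by higher-order orthogonalization. Lee and Lee (2023) modify the criterion so that its profile is the marginal likelihood. We know of no result going beyond (1) for the MHLE itself with fixed cluster sizes.

Corrections caused by ties are known in particular problems. The closest are the boundary integrals for $k$-means (Pollard, 1982) and the cut locus terms for Fréchet means (Hotz and Huckemann, 2015; Hotz, Le and Wood, 2024). Kitagawa, Mérigot and Thibert (2019) use a similar formula in semi-discrete transport. These works concern finitely many alternatives or a squared distance. Non-normal limits arising from non-quadratic expansions are familiar in stochastic programming (King and Rockafellar, 1993).

Our aim is to find the limit law for a general likelihood and penalty, allowing degenerate modes and any number of tied modes, and to decide when (1) is correct. Section 2 sets out the models. Section 3 contains the expansion of $M$, the main result (Theorem 2), and an estimator of the limit law. Section 4 treats Gaussian observations, and section 5 shows that switching is then usually unavoidable. Section 6 gives two explicit examples, section 7 treats the HIV model, and section 8 concludes.

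## 2. THE POPULATION MODELS

### 2.1 A general model

The observations $Y_1,\dots,Y_n$ are iid with a continuous density $p$ on $\mathcal Y$, a countable disjoint union of open subsets of Euclidean spaces. These *strata* encode treatment groups, visit schedules or discrete responses. We write $d$ for the dimension of a stratum and allow $d=0$. Integrals include the sum over strata.

Let $l(y,\theta,b)$ be the loglikelihood given the random effect $b\in\mathbb R^R$, with $\theta\in\Theta\subset\mathbb R^q$. It need not be correctly specified. The penalty $J:\mathbb R^R\to(-\infty,\infty]$ is lower semicontinuous, and $B=\{J<\infty\}$ is non-empty. Put
$$h=l-J,\qquad m(y,\theta)=\sup_b h(y,\theta,b),\qquad \mathcal B(y,\theta)=\operatorname*{argmax}_b h(y,\theta,b).$$
The modes are the elements of $\mathcal B(y,\theta)$. The MHLE $\hat\theta_n$ maximizes $M_n(\theta)=n^{-1}\sum_i m(Y_i,\theta)$, and $M(\theta)=Em(Y,\theta)$.

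Throughout, $\Theta_0\subset\Theta$ is a small open ball centred at $\theta_0$. We omit the argument $\theta$ when it equals $\theta_0$. Subscripts $y,\theta,b$ denote derivatives, and $C$ is a constant that may change.

### 2.2 Gaussian observations

In the *Gaussian model* there are finitely many strata, each equal to some $\mathbb R^d$, and
$$l=-\sum_{j=1}^d\Big[\log\sigma_j(\theta)+\frac{\{y_j-\phi_j(\theta,b)\}^2}{2\sigma_j(\theta)^2}\Big],\qquad J(b)=\sum_{r=1}^R\frac{b_r^2}{2\tau_r^2}\quad(b\in B).$$
The set $B$ is a closed box, possibly $\mathbb R^R$, with $0$ in its interior. The $\sigma_j$ are positive and $C^2$ near $\bar\Theta_0$.

We take $p$ positive and $O(|y|^{-k})$ for every $k$. This holds if $Y$ is a vector with finite moments of all orders plus independent non-degenerate Gaussian noise.

### 2.3 The HIV model

CJPT use the system
$$\dot T=\lambda-\eta\gamma TV-\mu_TT,\qquad \dot T^*=\eta\gamma TV-\mu_{T^*}T^*,\qquad \dot V=\pi T^*-\mu_VV,$$
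where $\eta=e^\beta$ is the treatment effect in the stratum. It starts from the infected equilibrium for $\eta=1$, which exists when
$$R_0=\lambda\gamma\pi/(\mu_T\mu_{T^*}\mu_V)>1.$$
The random effects enter through $(\log\lambda,\log\pi,\log\mu_{T^*})=\alpha+b$, with $\alpha$ part of $\theta$. The $\phi_j$ are the values of $\log_{10}V$, $(T+T^*)^{1/4}$ and $(T^*)^{1/4}$ at the visits. Their simulation design has ten visits, the first at time $0$.

## 3. THE PROFILE HIERARCHICAL LIKELIHOOD

### 3.1 The individual modes

We make three assumptions.

**B1** The function $l$ is $C^2$ near $\mathcal Y\times\Theta_0\times\bar B$. The sets $\mathcal B(y,\theta)$ are non-empty and locally bounded in $(y,\theta)$.

**B2** For every $y$, (a) distinct modes $b\in\mathcal B(y)$ have distinct $l_y(y,b)$, and (b) at each of them either $l_{by}$ has rank $R$, or $J$ is locally $C^2$ and $(l_{by},h_{bb})$ has rank $R$.

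**B3** $E|m(Y)|<\infty$, and $|m(y,\theta)-m(y,\theta')|\le\dot m(y)|\theta-\theta'|$ on $\Theta_0$, with $E\dot m^2<\infty$.

B3 is the Lipschitz condition used by CJPT. B2 holds if the mode is unique and non-degenerate, as their calculation presupposes. It also holds, for any penalty and any number of modes, if $b\mapsto l_y$ is an injective immersion.

By B1 and semicontinuity, limits of modes are modes. The argument of Danskin (1966) then gives
$$\lim_{\epsilon\downarrow0}\frac{m(y+\epsilon w,\theta_0+\epsilon t)-m(y)}{\epsilon}=\max_{b\in\mathcal B(y)}\{w^Tl_y(y,b)+t^Tl_\theta(y,b)\}.\tag{2}$$
Indeed, the numerator lies between the increments of $l$ at an unperturbed mode and at a perturbed mode. This also shows that limit points of perturbed modes attain the maximum in (2).

Locally, $m(y)+C|y|^2$ is convex, and the subdifferential of $m$ is the convex hull of $\{l_y(y,b):b\in\mathcal B(y)\}$. By B2(a), $m$ is differentiable exactly on the set $\mathcal U$ where the mode is unique.

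The *switching set* $\Gamma$ consists of the points where the subdifferential is a segment of length $\ell>0$. Its ends come from two modes $b^-,b^+$. We define a unit vector $\nu$ and the score jump $[u]$ by
$$l_y(y,b^+)-l_y(y,b^-)=\ell\nu,\qquad [u]=l_\theta(y,b^+)-l_\theta(y,b^-).$$

Let $\mathcal H^{d-1}$ be Hausdorff measure. We use the following facts about convex functions (Alberti and Ambrosio, 1999; Ambrosio, Fusco and Pallara, 2000, Theorem 3.78 and Proposition 3.92, applied to the gradient).

- The complement of $\mathcal U\cup\Gamma$ is $\mathcal H^{d-1}$-null. Up to such a null set, $\Gamma$ is a countable disjoint union of compact pieces of $C^1$ graphs with normal $\nu$.
- At almost every $y$, $m$ has a second-order Taylor expansion, with matrix $\nabla^2m$.
- The distributional Hessian is a sum of three mutually singular measures,
$$D^2m=\nabla^2m\,dy+N\,\omega+\ell\,\nu\nu^T\,\mathcal H^{d-1}|_\Gamma.\tag{3}$$
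In the middle term, the Cantor part, $\omega\ge0$ is carried by $\mathcal U$ and $N(y)$ is positive semidefinite with trace one.

Choose a measurable mode $\hat b(y)$ and set $u(y)=l_\theta(y,\hat b(y))$. For $y\in\mathcal U$, B2(b) provides matrices $X(y),W(y)$ such that, at the mode,
$$l_{b\theta}=l_{by}X+h_{bb}W.\tag{4}$$
Terms containing $W$ are omitted when $l_{by}$ has rank $R$.

Fix $t\in\mathbb R^q$ and put $g=t^Tl_\theta$. An *$\epsilon$-mode at $y$* is an element of some $\mathcal B(y',\theta)$ with $|y'-y|+|\theta-\theta_0|\le\epsilon$. For a pair $b,b'$, write $\Delta f=f(y,b')-f(y,b)$.

**Lemma 1.** *Assume B1 and B2, and fix $y_0$. There is $L$ such that, for $y$ near $y_0$, small $\epsilon$ and all $\epsilon$-modes $b,b'$ at $y$,*
$$|b'-b|\le L(|\Delta l_y|+\epsilon).\tag{5}$$
*If $y_0\in\mathcal U$ and $\delta>0$, then on a smaller neighbourhood and for smaller $\epsilon$,*
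$$|\Delta g-\{X(y_0)t\}^T\Delta l_y|\le\delta|\Delta l_y|+C\epsilon.\tag{6}$$

**Proof.** If (5) fails, there are $y_k\to y_0$, $\epsilon_k\to0$ and $\epsilon_k$-modes with $|\Delta l_y|+\epsilon_k=o(|b_k'-b_k|)$. Along a subsequence, $b_k$ and $b_k'$ converge to modes at $y_0$ with the same $l_y$, hence to the same mode $b$. We may also assume that $(b_k'-b_k)/|b_k'-b_k|$ tends to a unit vector $w$. Then $l_{yb}w=0$.

If $J$ is $C^2$ near $b$, stationarity gives $h_b=O(\epsilon_k)$ at both $\epsilon_k$-modes, so $h_{bb}w=0$ too. This contradicts B2(b).

By (4), the $b$-gradient of $g-\{X(y_0)t\}^Tl_y-\{W(y_0)t\}^Th_b$ vanishes at $(y_0,\hat b(y_0))$. Near that point this function is therefore $\delta/L$-Lipschitz in $b$. Combining this with (5) and $\Delta h_b=O(\epsilon)$ gives (6). ∎

Define the rescaled remainder
$$\rho_\epsilon(y,t)=\epsilon^{-2}\{m(y,\theta_0+\epsilon t)-m(y)-\epsilon t^Tu(y)\}.$$

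**Lemma 2.** *Under B1 and B2, for almost every $y$ there is a symmetric matrix $H(y)$ such that $\rho_\epsilon(y,t)\to\frac12t^TH(y)t$ for all $t$. If $J$ is $C^2$ near $\hat b(y)$, then $H=l_{\theta\theta}-l_{\theta b}h_{bb}^{-1}l_{b\theta}$, which is the matrix used in (1).*

**Proof.** Take a point $y$ where $m$ has a second-order expansion, and let $b=\hat b(y)$.

Suppose first that $J$ is $C^2$ near $b$. The non-negative function $m(y')-h(y',b')$ vanishes at $(y,b)$, so
$$\begin{pmatrix}\nabla^2m-l_{yy}&-l_{yb}\\-l_{by}&-h_{bb}\end{pmatrix}\succeq0.$$
Hence $h_{bb}w=0$ implies $l_{yb}w=0$, and then $w=0$ by B2(b). The implicit function theorem gives the result.

Otherwise $l_{by}$ has rank $R$. Put $G=\nabla^2m-l_{yy}$ and $\xi=X(y)t$. Let $b'=b_\epsilon\to b$ in $B$. By (4), $\Delta g=\xi_\epsilon^T\Delta l_y$ for some $\xi_\epsilon\to\xi$. For bounded $\zeta_\epsilon$, expanding the inequality $h\le m$ in $y$ and in $\theta$ gives
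$$\Delta h+\epsilon\zeta_\epsilon^T\Delta l_y\le\tfrac12\epsilon^2\zeta_\epsilon^TG\zeta_\epsilon+o(\epsilon^2),\tag{7}$$
$$\Delta h+\epsilon\Delta g+\tfrac12\epsilon^2t^Tl_{\theta\theta}t\le\epsilon^2\rho_\epsilon+o(\epsilon^2).\tag{8}$$
Equality holds in (7) when $b'\in\mathcal B(y+\epsilon\zeta_\epsilon)$, and in (8) when $b'\in\mathcal B(y,\theta_0+\epsilon t)$. The latter choice, with $\zeta_\epsilon=\xi_\epsilon$, yields
$$\limsup2\rho_\epsilon\le t^Tl_{\theta\theta}t+\xi^TG\xi.$$

Now take $b'\in\mathcal B(y+\epsilon\xi)$. If $\Delta l_y\ne0$, subtract the equality (7) for $\xi$ from the inequality (7) for $\xi+\Delta l_y/|\Delta l_y|$. This shows that $\Delta l_y=O(\epsilon)$. Thus $\Delta g=\xi^T\Delta l_y+o(\epsilon)$, and (8) gives the matching lower bound. So $H=l_{\theta\theta}+X^TGX$. ∎

### 3.2 Expansion of the expected criterion

One more assumption prevents the remainder from escaping to infinity or to the boundary of a stratum.

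**B4** With $\mathcal K$ ranging over compact subsets of $\mathcal Y$,
$$\inf_{\mathcal K}\ \limsup_{\epsilon\downarrow0}\ \sup_{|t|=1}\int_{\mathcal Y\setminus\mathcal K}|\rho_\epsilon|\,p\,dy=0.$$

In the smooth case this follows from the usual domination of second derivatives. Proposition 1 verifies it for Gaussian models.

For $y\in\Gamma$ and $r\ne0$, with $\pm$ the sign of $r$, define
$$F(y,r,t)=\max_{b\in\mathcal B(y)}\Big[r\nu^T\{l_y(y,b)-l_y(y,b^\pm)\}+t^T\{l_\theta(y,b)-l_\theta(y,b^\pm)\}\Big],$$
and $\kappa(y,t)=2\int_{\mathbb R}F(y,r,t)\,dr$. Restricting the maximum to $b^-,b^+$ and integrating gives
$$\kappa(y,t)\ge(t^T[u])^2/\ell,\quad\text{with equality if there are only two modes.}\tag{9}$$
The two correction terms are
$$S_c=\int X^TNX\,p\,d\omega\succeq0,\qquad S_\Gamma(t)=\int_\Gamma\kappa(y,t)\,p\,d\mathcal H^{d-1}\ge0.$$

**Theorem 1.** *Under B1–B4, the quantities $EH$, $S_c$ and $S_\Gamma(t)$ are finite, and*
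$$M(\theta_0+t)=M(\theta_0)+t^TEu+\tfrac12Q(t)+o(|t|^2),\tag{10}$$
*where*
$$Q(t)=t^T(EH)t+t^TS_ct+S_\Gamma(t).$$
*The function $Q$ is continuous and positively homogeneous of degree two.*

**Proof.** Fix $t$. We first find the vague limit of $\rho_\epsilon\,dy$, that is, its limit against continuous functions of compact support. For $d=0$ this is Lemma 2.

For $d\ge1$ we work in a small ball, where all the modes concerned lie in one compact set. Adding $C|y|^2$ to $l$ changes neither the modes, nor $\rho_\epsilon$, nor any term of $Q$. We may therefore assume that $l(\cdot,b)$ is convex for $b$ in that compact set. Put
$$\chi_\epsilon(y,\xi)=\epsilon^{-2}\{m(y+\epsilon\xi)-m(y)-\epsilon\xi^Tl_y(y,\hat b(y))\}.$$
This is non-negative and convex in $\xi$. It converges to $\frac12\xi^TD^2m\,\xi$ as a distribution, hence vaguely.

With $\Delta$ denoting increments from $\hat b(y)$ to $b'$, we have, uniformly in the ball,
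$$\Delta h+\epsilon\xi^T\Delta l_y\le\epsilon^2\chi_\epsilon(y,\xi),\tag{11}$$
$$\Delta h+\epsilon\Delta g\le\epsilon^2\rho_\epsilon+O(\epsilon^2).\tag{12}$$
These are equalities up to $O(\epsilon^2)$ for $b'\in\mathcal B(y+\epsilon\xi)$ and for $b'\in\mathcal B(y,\theta_0+\epsilon t)$ respectively. Let $\Xi=\{\pm\sqrt d\,e_j:j\le d\}$, so that $|x|\le\max_{\zeta\in\Xi}\zeta^Tx$.

*Step 1: domination.* For $b'\in\mathcal B(y,\theta_0+\epsilon t)$, (5) gives $\Delta g\le L'|\Delta l_y|+C\epsilon$ for some $L'$. Use this in (11) and (12), and also apply (12) with $b'=\hat b(y)$. We get
$$-C\le\rho_\epsilon\le\bar\rho_\epsilon:=C+\sum_{\zeta\in\Xi}\chi_\epsilon(y,L'\zeta).\tag{13}$$
Thus every sequence $\epsilon\downarrow0$ has a subsequence along which $\rho_\epsilon dy$ converges vaguely to some $\mu$, with $|\mu|\le C\,dy+C\operatorname{tr}D^2m$. It remains to find the density of $\mu$ with respect to each of the three measures in (3).

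*Step 2: the Lebesgue part.* Following Pratt (1960), apply Fatou's lemma to both non-negative functions $\rho_\epsilon+C$ and $\bar\rho_\epsilon-\rho_\epsilon$. By Lemma 2, the first shows that the Lebesgue density of $\mu$ is at least $\frac12t^THt$. The almost everywhere limit of $\bar\rho_\epsilon$ equals the Lebesgue density of its vague limit. Hence the second gives the opposite inequality.

*Step 3: the switching set.* Let $y\in\Gamma$ and $r=\nu^Tw\ne0$. By (2), $\hat b(y+\epsilon w)\to b^\pm$ and
$$\epsilon\rho_\epsilon(y+\epsilon w,t)\to F(y,r,t).$$
Similarly, $\epsilon\chi_\epsilon(y+\epsilon w,\xi)$ tends to $\ell(-r-\nu^T\xi)_+$ if $r>0$, and to $\ell(r+\nu^T\xi)_+$ if $r<0$. The integral of this limit over $r$ is $\frac12\ell(\nu^T\xi)^2$. By (3), this is exactly the density on $\Gamma$ of the vague limit of $\chi_\epsilon dy$.

Let $\Gamma'\subset\Gamma$ be a compact piece of a $C^1$ graph over $e^\perp$, where $|e|=1$. The map $(y,s)\mapsto y+\epsilon se$ is injective on $\Gamma'\times\mathbb R$, with Jacobian $\epsilon|\nu^Te|$. For $f_\epsilon\ge0$ and a test function $\psi\ge0$, it follows that
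$$\int\psi f_\epsilon\,dy\ge\int_{\Gamma'}\int_{\mathbb R}\epsilon\,(\psi f_\epsilon)(y+\epsilon se)\,|\nu^Te|\,ds\,d\mathcal H^{d-1}(y).$$
Fatou's lemma with $f_\epsilon=\rho_\epsilon+C$ gives $\mu\ge\frac12\kappa\,\mathcal H^{d-1}$ on $\Gamma'$. With $f_\epsilon=\bar\rho_\epsilon-\rho_\epsilon$ it gives the opposite inequality, because the two contributions of $\bar\rho_\epsilon$ cancel by the preceding calculation. Hence $\mu=\frac12\kappa\,\mathcal H^{d-1}$ on $\Gamma$.

*Step 4: the Cantor part.* Fix $y_0\in\mathcal U$ and $0<\delta<1$. Put $\xi=X(y_0)t$ and $\Lambda_\epsilon=\sum_{\zeta\in\Xi}\chi_\epsilon(y,\xi+\zeta)$. Near $y_0$, (6), (11) and the equality case of (12) give
$$\rho_\epsilon\le\max_{\zeta\in\Xi}\chi_\epsilon(y,\xi+\delta\zeta)+C\le\chi_\epsilon(y,\xi)+\delta\Lambda_\epsilon+C,$$
where the second inequality is convexity.

For a lower bound take $b'\in\mathcal B(y+\epsilon\xi)$. Then
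$$\Delta h+\epsilon\xi^T\Delta l_y\ge\epsilon^2\{\chi_\epsilon(y,\xi)-C\}\ge-C\epsilon^2.$$
Subtracting this from (11) at $\xi+\zeta$ shows that $|\Delta l_y|\le\epsilon(\Lambda_\epsilon+C)$. By (6) and (12), $\rho_\epsilon\ge\chi_\epsilon(y,\xi)-\delta\Lambda_\epsilon-C$.

Passing to the limit, we have on a neighbourhood of $y_0$
$$|\mu-\tfrac12\xi^TD^2m\,\xi|\le C_0\delta\operatorname{tr}D^2m+C\,dy,$$
with $C_0$ independent of $\delta$. Evaluate this on balls centred at $y_0$, divide by their $\omega$-measure and shrink them. Then let $\delta\to0$. By the Besicovitch differentiation theorem, $d\mu/d\omega=\frac12t^TX^TNXt$ at $\omega$-almost every $y_0$. In particular, $S_c$ does not depend on the choice of $X$.

*Step 5: integration.* The limit $\mu$ is the same for all subsequences. B4 and the continuity of $p$ now give $\int p\,d|\mu|<\infty$ and $\int\rho_\epsilon p\,dy\to\int p\,d\mu=Q(t)/2$. The three parts of $\mu$ are mutually singular, so each is integrable.

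For a test function $\psi\ge0$ and small $\epsilon$, the function $t\mapsto\int\psi\rho_\epsilon p\,dy+C|t|^2$ is convex on $|t|<2$. Its convergence is therefore uniform on $|t|=1$. Together with B4, this proves (10) and the continuity of $Q$. ∎

### 3.3 Asymptotic distribution of the MHLE

**B5** The point $\theta_0$ maximizes $M$, and $\hat\theta_n\to\theta_0$ in probability. The matrix $\Omega=E[uu^T]$ is non-singular, and $Q(t)<0$ for $t\ne0$.

Convergence to $\theta_0$ is the subject of Theorem 1 of CJPT. Negativity of $Q$ takes the place of the invertibility of $EH$ needed in (1).

**Theorem 2.** *Assume B1–B5, and let $Z\sim N(0,\Omega)$.*

*(i) The maximizer $\Psi(Z)$ of $t\mapsto t^TZ+\frac12Q(t)$ is almost surely unique, and*
$$\sqrt n(\hat\theta_n-\theta_0)\to\Psi(Z)\quad\text{in distribution.}$$

*(ii) The limit is normal if and only if $Q(t)=-t^TAt$ for a symmetric matrix $A$. It is then $N(0,\Sigma)$ with $\Sigma=A^{-1}\Omega A^{-1}$. This is the case if $\mathcal H^{d-1}$-almost every point of $\Gamma$ has only two modes, and then*
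$$A=-EH-S_c-\int_\Gamma\frac{[u][u]^T}{\ell}\,p\,d\mathcal H^{d-1}.$$

*(iii) The limit is the law $N(0,\Sigma_0)$ of (1) if and only if $S_c=0$ and $S_\Gamma\equiv0$. If it is any other normal law, then $\det\Sigma>\det\Sigma_0$, and the Wald ellipsoid based on $\Sigma_0$ has asymptotic coverage below the nominal value at every level.*

**Proof.** (i) Maximality and (10) give $Eu=0$, and $M(\theta_0+t)-M(\theta_0)\le-c|t|^2$ for small $t$, with $c>0$. By B3 (van der Vaart, 1998, Example 19.7 and Corollary 19.35),
$$E\sup_{|t|\le\delta}|(M_n-M)(\theta_0+t)-(M_n-M)(\theta_0)|\le C\delta/\sqrt n.\tag{14}$$
These two bounds imply $\hat\theta_n-\theta_0=O_P(n^{-1/2})$ (van der Vaart and Wellner, 1996, Theorem 3.2.5).

By (2) and B3, $m(y,\cdot)$ is differentiable at $\theta_0$ for almost every $y$, and it has a square-integrable Lipschitz constant. These are the hypotheses of Lemma 19.31 of van der Vaart (1998). With (10), that lemma gives, uniformly on compact sets,
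$$n\{M_n(\theta_0+t/\sqrt n)-M_n(\theta_0)\}=n^{-1/2}\sum_it^Tu(Y_i)+\tfrac12Q(t)+o_P(1).$$

The function $Q^*(z)=\max_t\{t^Tz+\frac12Q(t)\}$ is convex and lies between two positive multiples of $|z|^2$. Every maximizer is a subgradient. So the maximizer is unique, and equal to $\nabla Q^*(z)$, for almost every $z$. The argmax theorem (van der Vaart, 1998, Corollary 5.58) proves (i).

(ii) Sufficiency is immediate, and the formula for $A$ follows from (9).

Suppose that $\nabla Q^*(Z)$ is normal. Some map $z\mapsto a+Gz$, with $G$ symmetric positive semidefinite, sends $Z$ to the same law. Two gradients of convex functions that send an absolutely continuous law to the same law agree almost surely (McCann, 1995). Hence $Q^*(z)=a^Tz+\frac12z^TGz$. The bounds on $Q^*$ force $a=0$ and $G\succ0$. The maximizer is then $Gz$ for every $z$, and substitution gives $Q(t)=-t^TG^{-1}t$.

(iii) If both corrections vanish, then $A=-EH$. If they do not and the limit is normal, then $0\prec A\preceq-EH$ and $A\ne-EH$. Therefore $\det\Sigma>\det\Sigma_0$.

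In that case the limiting coverage is the standard normal measure of $\{x:x^T\Sigma^{1/2}\Sigma_0^{-1}\Sigma^{1/2}x\le c\}$, where $c$ is the nominal chi-square quantile. This set has smaller volume than $\{|x|^2\le c\}$. Centred balls maximize standard normal measure at given volume, so the coverage is too small. ∎

### 3.4 Estimation of the limit law

The switching set need not be located, because numerical differences with a large enough step account for it. Let $\epsilon_n\to0$ with $\sqrt n\epsilon_n\to\infty$. For $|t|=1$ put
$$\hat Q(t)=2\epsilon_n^{-2}\{M_n(\hat\theta_n+\epsilon_nt)-M_n(\hat\theta_n)\},$$
and extend $\hat Q$ by positive homogeneity of degree two. Let $\hat\Omega$ be the sample mean of $l_\theta l_\theta^T$, evaluated at $\hat\theta_n$ and any fitted modes.

**Theorem 3.** *Assume B1–B5 and draw $\hat Z\sim N(0,\hat\Omega)$. Given the data, the law of a maximizer of $t^T\hat Z+\frac12\hat Q(t)$ converges weakly, in probability, to the law of $\Psi(Z)$.*

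**Proof.** By (10) and (14),
$$M_n(\theta_0+s)-M_n(\theta_0)=\tfrac12Q(s)+o_P(\epsilon_n^2)$$
uniformly for $|s|\le2\epsilon_n$. Since $\hat\theta_n-\theta_0=o_P(\epsilon_n)$, we get $\sup_{|t|=1}|\hat Q(t)-Q(t)|\to0$ in probability.

For almost every $y$, the supremum of $|l_\theta(y,\theta,b)-u(y)|$ over $|\theta-\theta_0|\le\delta$ and $b\in\mathcal B(y,\theta)$ tends to zero with $\delta$. It is at most $2\dot m(y)$. Dominated convergence and the law of large numbers give $\hat\Omega\to\Omega$.

Pass to a subsequence along which both convergences are almost sure, and write $\hat Z=\hat\Omega^{1/2}Z_0$ with $Z_0$ standard normal. The maximizers eventually exist and stay bounded. Their limit points maximize the limiting criterion, so they converge to $\Psi(\Omega^{1/2}Z_0)$ almost surely. ∎

## 4. MODELS WITH GAUSSIAN OBSERVATIONS

### 4.1 Identifiable random effects

**G** The function $\phi$ is $C^2$ near $\Theta_0\times B$. For some $k$, it and its derivatives up to order two are bounded by $C(1+|b|)^k$ on $\Theta_0\times B$, and
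$$|b-b'|\le C(1+|b|+|b'|)^k\,|\phi(\theta_0,b)-\phi(\theta_0,b')|\qquad(b,b'\in B).$$

For compact $B$ and smooth $\phi$, this says only that $\phi(\theta_0,\cdot)$ is an injective immersion.

**Proposition 1.** *In the Gaussian model, G implies B1–B4 for every $\tau$.*

**Proof.** Let $P(y)$ denote a varying polynomial bound in $|y|$. Comparison with $b=0$ shows that modes exist and satisfy $|b|\le C(1+|y|)$. This gives B1 and B3. The components of $\Delta l_y$ are $\Delta\phi_j/\sigma_j^2$, so G gives B2. It also gives $|\Delta g|\le P(y)|\Delta l_y|$ between modes, for $|t|=1$.

Add $\sum_jy_j^2/\{2\sigma_j(\theta_0)^2\}$ to $l$. Then $l(\cdot,b)$ is affine, $m$ is convex with $|\nabla m|\le P$, and (11) holds globally. Thus (13) holds on each unit cube $I$, with $C$ and $L'$ bounded by $\sup_IP$, uniformly in $|t|=1$ and small $\epsilon$.

For a convex function $f$ on the line,
$$\int_0^1\{f(x+a)+f(x-a)-2f(x)\}\,dx\le a^2f''([-a,1+a]),$$
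where $f''$ is the second derivative as a measure. Pair $\zeta$ with $-\zeta$ in (13) and apply this along coordinate lines. It bounds $\int_I|\rho_\epsilon|\,dy$ by a polynomial in the distance from $I$ to the origin. The decay of $p$ gives B4. ∎

### 4.2 Analytic models without identifiability

When the ODE system is analytic, condition G can be dropped.

Call a function *subanalytic* if it is globally subanalytic. Call it *constructible* if it is a polynomial in subanalytic functions and logarithms of positive subanalytic functions. Parametric integrals of subanalytic functions are constructible (Cluckers and Miller, 2011, Theorem 1.3). By o-minimality, a bounded constructible function of one variable has one-sided limits.

We need the following growth estimate. Buggenhout, Stout and Vandebrouck (2026) give general results of this kind.

**Lemma 3.** *Let $f(r,\epsilon)$ be constructible on $(1,\infty)\times(0,\epsilon_0)$, and bounded as $\epsilon\downarrow0$ for each $r$. Then, for some $k$, $|f|\le r^k$ whenever $r$ is large and $\epsilon<r^{-k}$.*

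**Proof.** We use the preparation theorem of Lion and Rolin (1997). On a region of the stated form, each subanalytic function entering $f$ can be written
$$a(r)\,\epsilon^s\,U\big(c(r),e(r)\epsilon^{1/j}\big).$$
Here $s$ is rational, $j$ is a positive integer, and $a,c,e$ are subanalytic. The argument of $U$ ranges over a bounded set, and $U$ is analytic and positive near its closure.

Subanalytic functions of $r$ are eventually zero or asymptotic to a multiple of a power. Expand $U$ and $\log U$ to high order in the last argument. Then $f$ becomes a finite combination of distinct monomials $\epsilon^{s}(\log\epsilon)^i$ plus a remainder. The coefficients depend on $r$ only, and they and the remainder are bounded by a power of $r$. Boundedness for each $r$ forces the coefficients of all unbounded monomials to vanish. ∎

**Theorem 4.** *In the Gaussian model, let $B$ be compact, let $\phi$ and the $\sigma_j$ be analytic near $\bar\Theta_0\times B$, and let $\theta_0$ maximize $M$. Then (10) holds for some continuous $Q$, positively homogeneous of degree two. Under B5, Theorem 2(i), the normality criterion in Theorem 2(ii), and Theorem 3 remain valid.*

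**Proof.** B1 and B3 are clear, and $m(y,\theta)+P(y)|\theta|^2$ is convex in $\theta$ for a polynomial bound $P$. The directional derivative $m'(y;t)$ at $\theta_0$ is sublinear in $t$, and maximality gives $Em'(Y;t)\le0$. Hence $m'(y;t)+m'(y;-t)=0$ almost everywhere. So $m(y,\cdot)$ is differentiable at $\theta_0$ for almost every $y$, and by (2) all modes then have the same score.

Fix $|t|=1$, and use $m'(y;t)$ for $t^Tu(y)$ in $\rho_\epsilon$. This makes $\rho_\epsilon$ subanalytic in $(y,\epsilon)$. Since $\rho_\epsilon\ge-P$ and $\int\rho_\epsilon p\le0$, we have $\int|\rho_\epsilon|p\le2EP(Y)$. As $p>0$, Lemma 3 applies to
$$f(r,\epsilon)=\int_{|y|\le r}|\rho_\epsilon|\,dy.$$
For $\epsilon\ge r^{-k}$ we use instead $|\rho_\epsilon|\le P/\epsilon$. So $f$ is polynomially bounded in $r$, uniformly in $\epsilon$, and the tails of $\int|\rho_\epsilon|p$ are uniformly small.

On each box, $\int\rho_\epsilon\,dy$ is a bounded constructible function of $\epsilon$ and therefore converges. Approximating $p$ by step functions shows that $\int\rho_\epsilon p$ converges. Convexity of $M+C|\theta|^2$ makes the convergence uniform in $t$, which proves (10).

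The proofs of the remaining assertions used only B1, B3, B5, (10) and almost everywhere differentiability. ∎

## 5. SWITCHING CANNOT BE AVOIDED BY THE PENALTY CHOICE

In a given stratum, let $K$ be the dimension of the affine hull of $\phi(\theta_0,B)$. A model linear in $b$ has $K\le R$. In a non-linear model $K$ can be as large as the number of measurements.

**Theorem 5.** *Consider the Gaussian model under G, with any $\tau$. Suppose that in some stratum either*

*(a) $K>R(R+3)/2$, or*

*(b) $K>R$ and every $\mathcal B(y)$ is finite.*

*Then $\mathcal H^{d-1}(\Gamma)>0$. Suppose in addition that $\theta$ contains intercepts $\alpha$, and that $l$ depends on $(\alpha,b)$ only through $\alpha+b$. Then $S_\Gamma\not\equiv0$, so under B5 the limit law of the MHLE is not $N(0,\Sigma_0)$.*

Case (a) adapts the argument of Kuiper (1970) for the dimension of tight immersions. Case (b) starts from a variant of the Bunt–Motzkin theorem on unique nearest points.

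**Proof.** Let $x_b$ have components $\phi_j(\theta_0,b)/\sigma_j^2$. Up to a function of $y$ alone, $h(y,b)=y^Tx_b-c_b$ for some $c_b$.

*A crossing criterion.* For an open ball $D\subset\mathbb R^R$, the sets
$$O_1=\{y:\mathcal B(y)\subset D\},\qquad O_2=\{y:\mathcal B(y)\cap\bar D=\emptyset\}$$
are open and disjoint. Suppose that some $y^*\in\bar O_1\cap\bar O_2$ has no mode on $\partial D$. Then no point of some ball around $y^*$ has a mode on $\partial D$.

Within that ball choose a segment joining $O_1$ to $O_2$. Each small translate of it also joins them, so it contains a point in neither set. Such a point has two distinct modes. The orthogonal projection of $\mathcal Y\setminus\mathcal U$ along the segment therefore contains an open set, and $\mathcal H^{d-1}(\Gamma)>0$.

*Case (a).* At $y_0=\phi(\theta_0,0)$ we have $h(y_0,b)-h(y_0,0)\le-J(b)$. The first and second derivatives of $x_b$ at $0$ span at most $R(R+3)/2$ dimensions. Hence there is $w$, orthogonal to all of them, such that $f(b)=w^T(x_b-x_0)$ is positive for some $b\in B$. Then $f(b)=o(|b|^2)$ as $b\to0$, and
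$$h(y_0+sw,b)-h(y_0+sw,0)=h(y_0,b)-h(y_0,0)+sf(b).\tag{15}$$

Thus $s^*=\max\{s\ge0:0\in\mathcal B(y_0+sw)\}$ is finite. For a small ball $D$ centred at $0$, (15) is negative on $\bar D\setminus\{0\}$ for all $s\in[0,s^*+1]$. For small $s$ all modes lie in $D$, so $s^*>0$.

For $0\le s<s^*$, zero is the only mode, since (15) is affine in $s$. For $s^*<s\le s^*+1$, zero is not a mode, so there is no mode in $\bar D$. The criterion applies at $y^*=y_0+s^*w$.

*Case (b).* The conjugate of the convex function $\max_b(y^Tx_b-c_b)$ is finite at every $x_b$. Its domain thus has dimension at least $K$. Each point of the relative interior of this domain is a subgradient at some $y$ (Rockafellar, 1970, Theorems 23.4 and 23.5). If the mode were always unique, each such point would be some $x_b$. This is impossible, since a $C^1$ image of $B$ has Hausdorff dimension at most $R$.

So some $y^*$ has several modes. Choose $w$ for which their values $w^Tx_b$ are distinct. Let $D$ isolate the mode with the largest value. By (2), $y^*+sw\in O_1$ and $y^*-sw\in O_2$ for small $s>0$. The criterion applies again.

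*The score jumps.* We have $l_\alpha=l_b$. At a mode $b$, optimality over $B$ gives $\{l_b-\nabla J(b)\}^T(b'-b)\le0$ for all $b'\in B$. Adding these inequalities for $b^+$ and $b^-$, the $\alpha$-components of $[u]$ satisfy
$$[u]_\alpha^T(b^+-b^-)\ge\sum_r(b_r^+-b_r^-)^2/\tau_r^2>0.$$
Hence $[u]\ne0$ everywhere on $\Gamma$. Since $p>0$, (9) gives $\sum_jS_\Gamma(e_j)>0$. Theorem 2(iii) completes the proof. ∎

Finiteness in (b) is automatic when $B=\mathbb R$ and $\phi$ is analytic. For such models with one random effect, switching occurs whenever the curve of mean responses is not contained in a line.

## 6. TWO EXPLICIT EXAMPLES

### 6.1 The loss of coverage can be total

Let $l=-(y-\theta-b)^2/2$. For $0<a<\sqrt\pi$, take a smooth even penalty $J\ge(|b|-a)^2/2$, with equality for $|b|\ge a/4$. Then
$$m(y,\theta)=-(|y-\theta|-a)^2/4.$$
Let the true random effect and the error be standard normal, so that $Y\sim N(\theta^*,2)$. Take $\Theta$ compact with $\theta^*$ in its interior.

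We have $M''(\theta)=-\frac12+ap(\theta)<0$, so by symmetry $\theta_0=\theta^*$ and the MHLE is consistent. B1–B5 hold, with $H=-\frac12$, $\Gamma=\{\theta^*\}$ and $\ell=|[u]|=a$. Thus $A=\frac12(1-a/\sqrt\pi)$.

A nominal 95% interval based on (1) has limiting coverage
$$2\Phi\{1.96(1-a/\sqrt\pi)\}-1,$$
where $\Phi$ is the standard normal distribution function. This is about 61% for $a=1$, and it tends to zero as $a\uparrow\sqrt\pi$.

### 6.2 The limit need not be normal

Let $l=-(y-\theta b)^2/2$ and $B=\{-1,0,1\}$, with $J(0)=\frac12$ and $J(\pm1)=0$. Take $\Theta=[\frac12,2]$ and $Y\sim N(0,\pi/2)$, so that $E|Y|=1$ and $p\le p(0)=1/\pi$. Then
$$m(y,\theta)=-\tfrac12y^2+\max(\theta|y|-\tfrac12\theta^2,-\tfrac12),$$
$$M(\theta)-M(1)\le-(\theta-1)^2\Big\{\frac12-\frac{(\theta+1)^2}{4\pi\theta}\Big\}.$$
The factor in braces is positive on $\Theta$, so $\theta_0=1$.

All three modes tie at $y=0$, where $F=(t-|r|)_+$. B1–B5 hold, and $Q(t)=-t^2+(2/\pi)t_+^2$. With $Z\sim N(0,\pi/2-1)$, the limit equals $Z$ when $Z<0$ and $Z/(1-2/\pi)$ when $Z>0$.

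## 7. APPLICATION TO THE HIV MODEL

The model of section 2.3 is defined only when $R_0>1$, so the random effects have to be restricted. We take any compact box $B$ around $0$ on which $R_0>1$ at $\theta_0$.

**Corollary 1.** *With the ten-visit design, B1–B4 hold. If $\beta\ne0$ at $\theta_0$ in some treatment group, then $S_\Gamma\not\equiv0$ for every $\tau$. Under B5, the limit law is then the one in Theorem 2 and differs from $N(0,\Sigma_0)$.*

**Proof.** Write $\delta=\mu_{T^*}$ and $c=\mu_V$. The solution is positive, and it is analytic in $\alpha+b$ on the half-space $\{R_0>1\}$. The baseline means determine $T_0,T_0^*,V_0$ smoothly, and hence also
$$\pi=cV_0/T_0^*,\qquad\delta=\gamma T_0V_0/T_0^*,\qquad\lambda=(\gamma V_0+\mu_T)T_0.$$
So $\phi(\theta_0,\cdot)$ is an injective immersion, and G holds.

Since $R(R+3)/2=9$, it suffices by Theorem 5 to prove $K\ge10$. Suppose that $\sum_{j=0}^9a_j\log V(t_j)$ is constant on $B$, where $0=t_0<\dots<t_9$. We show that all $a_j$ vanish. By analyticity, the sum is constant on the whole half-space.

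We have $V_0=\mu_T(R_0-1)/\gamma$. The vector $x=(T/T_0,T^*/T_0^*,V/V_0)$ starts at $(1,1,1)$ and solves
$$\dot x_1=\mu_T\{R_0-x_1-(R_0-1)\eta x_1x_3\},\quad\dot x_2=\delta(\eta x_1x_3-x_2),\quad\dot x_3=c(x_2-x_3).$$
Let $R_0\downarrow1$ with $\delta$ fixed. Then $\log V_0\to-\infty$, while $x_3$ tends to the positive solution $w$ of
$$\ddot w+(\delta+c)\dot w+\delta c(1-\eta)w=0,\qquad w(0)=1,\quad\dot w(0)=0.$$
Hence $\sum_{j=0}^9a_j=0$, and $\sum_{j\ge1}a_j\log w(t_j)$ does not depend on $\delta$.

Let $r_-<r_+$ be the characteristic roots, and put $\varrho=r_+/r_-$ and $D=r_+-r_-$. For large $\delta$,
$$\log w(t)=\{r_+t-\log(1-\varrho)\}+\log(1-\varrho e^{-Dt}).$$
From
$$r_-=-\tfrac\delta2\Big\{1+c/\delta+\sqrt{(1-c/\delta)^2+4\eta c/\delta}\Big\},\qquad r_+r_-=\delta c(1-\eta),$$
both $r_+$ and $\varrho$ are analytic in $1/\delta$ at $0$. Moreover $D\sim\delta$ and $\varrho\sim c(1-\eta)/\delta$, which is non-zero because $\beta\ne0$.

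The sum $\sum_{j\ge1}a_j\{r_+t_j-\log(1-\varrho)\}$ is thus analytic in $1/\delta$ and differs from a constant by an exponentially small amount. It must equal that constant. Consequently, for large $\delta$,
$$\sum_{j\ge1}a_j\log(1-\varrho e^{-Dt_j})=0.$$
If $j\ge1$ were the first index with $a_j\ne0$, the left side would be asymptotic to $-a_j\varrho e^{-Dt_j}\ne0$. So $a_1=\dots=a_9=0$, and then $a_0=0$. ∎

## 8. CONCLUSION

With fixed individual designs, the limit law of the MHLE depends on the mean individual Hessian and on two further terms, which that Hessian does not see. The sandwich formula holds exactly when both vanish. In sufficiently curved Gaussian models, including the HIV model for which the formula was proposed, no choice of $\tau$ makes them vanish. Theorem 3 gives a valid replacement that uses only maximizations of individual h-likelihoods.

The limit is still centred at $\theta_0$, so the asymptotic bias of the MHLE is unchanged. The results concern global modes, and the degenerate case where $Q$ vanishes in some direction is not covered. For the HIV model we have proved that the correction is non-zero but have not evaluated it. It may be small at the parameter values simulated by CJPT.
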